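\documentclass[12pt]{article}
\usepackage{a4wide,amsmath,amssymb}

\newtheorem{theorem}{THEOREM}
\newtheorem{lemma}[theorem]{LEMMA}
\newtheorem{corollary}[theorem]{COROLLARY}
\newenvironment{proof}{\par\noindent PROOF:}{\hfill$\square$\par\medskip}
\newcommand{\load}{\operatorname{load}}
\newcommand{\cells}{\operatorname{cells}}
\newcommand{\agr}{\operatorname{agr}}
\newcommand{\Ex}{\mathbb{E}}

\begin{document}

\title{A zero--one law for LTL over wide random clauses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Satisfiability for linear temporal logic (LTL) is PSPACE-complete, and a branch of Reynolds' tree-shaped tableau can take exponentially many steps to loop or be pruned. We ask what happens on random input. Take any fixed LTL formula and replace some of its atoms by independent random $k$-CNFs over blocks of $n$ atoms and their next few values, each with a Poisson number of clauses of mean proportional to $n$. We define a number, the \emph{load}, from the fixed formula and the scopes and normalised densities of the CNFs. We prove a zero--one law whenever the load is not $1$ and $k$ is large enough in terms of these data. If the load is below $1$ then, with high probability, there is a lasso model whose length is bounded independently of $n$. If it is above $1$ then, with high probability, there is no model, and a bounded number of propositional queries together with a tableau of bounded size show this. The tableau also computes the load to any precision.
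\end{abstract}

\section{Introduction}

The tableau of Reynolds \cite{Rey16} decides LTL satisfiability by following each branch separately until it becomes contradictory, closes a good loop, or is pruned as repetitive. Such a search is practical only if branches can be settled early. In the worst case they cannot: there are satisfiable formulas with only exponentially long models. Yet tree-shaped tableaux do well in experiments \cite{GKS10,SD11}, and many of the standard test formulas are generated at random.

This raises two questions. When is a random temporal formula satisfiable? And how far into the future must one look to find out? We answer both for a broad class of random formulas with wide clauses.

The temporal structure of our formulas is given by an arbitrary fixed LTL formula, the \emph{skeleton}. Its placeholders are filled with large random $k$-CNFs, which can act as initial conditions, invariants, transition relations or goals. They may share atoms, and they may occur negated or under any nesting of temporal operators.

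The answer is a law of supply and demand. At each time, a block of $n$ atoms supplies $n$ bits of freedom. Each time a random CNF has to hold, it consumes a fixed number of bits, taken from the blocks and times that it mentions. Away from the boundary case, and for large enough $k$, the instance is satisfiable with high probability exactly when the skeleton has a model whose demands can all be met. On both sides of this threshold, a number of time steps independent of $n$ settles the matter. So the long horizons behind PSPACE-hardness typically do not arise in these families.

The law has limits. The required width $k$ depends on the skeleton, the scopes and the densities. We prove nothing about small widths such as $k=3$, or about the boundary case. The propositional subproblems that remain may still be hard.

Section~\ref{sec:context} gives the context and Section~\ref{sec:syntax} defines the random formulas. Section~\ref{sec:idea} states the law and Section~\ref{sec:comments} gives examples. We prove soundness of the test in Section~\ref{sec:sound} and completeness in Section~\ref{sec:complete}. Section~\ref{sec:complexity} draws the consequences for the tableau, and Section~\ref{sec:compare} compares the temporal and propositional thresholds.

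\section{Context and Summary of Other Approaches}
\label{sec:context}

\subsection{Tableaux and the length of branches}

LTL satisfiability is PSPACE-complete, and every satisfiable formula has an ultimately periodic model \cite{SC85}. Wolper's tableau \cite{Wol85} builds a graph. Those of Schwendimann \cite{Sch98} and Reynolds \cite{Rey16} are tree-shaped. Bounded model checking \cite{BCCZ99}, and the SAT encoding of Reynolds' tableau \cite{GGM19}, look at time horizons of increasing length.

We recall what we need of Reynolds' rules. Static rules decompose a label until it is \emph{poised}: it has only literals and $X$-formulas, and no direct contradiction. The TRANSITION rule then moves to the next time. The LOOP rule can tick a poised node only if its label is contained in that of a poised proper ancestor. The PRUNE rules can cross a node only if its poised label has appeared earlier on the branch.

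\subsection{Random formulas as benchmarks}

Random parse trees are used as test formulas in \cite{DGV99,RV07}. Hustadt and Schmidt \cite{HS02} instead combine random clauses with a fixed temporal structure, such as a chain of eventualities $G(p_i\to Fp_{i+1})$. Our formulas are of this second kind. Those studies are experimental.

There are rigorous results in which the \emph{structure} is random and is given explicitly. Examples are zero--one laws for LTL on random transition systems \cite{Lop26} and the theory of random subshifts of finite type \cite{McG12}. In our setting the state graph has exponentially many vertices and, for fixed $k$, is described by only $O(n)$ clauses. Its edges are strongly dependent.

\subsection{Random propositional formulas and random graphs}

Achlioptas and Peres \cite{AP04} proved that the threshold for random $k$-SAT is at $2^k\ln2-O(k)$ clauses per atom. Its exact value for large $k$ is in \cite{DSS22}. Its existence for every $k$ was settled recently \cite{Car26,OAI26}; see also \cite{Pan26}. Spatially coupled formulas \cite{HMU13} are chains of random formulas, with fresh clauses at each position. Under the operator $G$ the \emph{same} clauses recur at every position, so those results do not apply.

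We borrow three ideas. The load is modelled on the maximum subgraph density, which governs small subgraphs of random graphs \cite{Bol81}. The way we attach a prefix to a loop follows the closure arguments used for sparse random graphs \cite{SS88,BS97}. Our second moment argument uses balanced weights as in \cite{AP04}, made pairwise balanced as in the planted distributions of \cite{FPV18}.

\subsection{What is new here?}

To our knowledge, this is the first rigorous determination of satisfiability thresholds for random LTL formulas, here in the limit of large width. One formula for the threshold covers every skeleton. The proof has to show that reusing states, and with them the same random clauses, never helps. It also has to produce a single finite model that meets all eventualities and all negated constraints.

\section{Syntax and Semantics}
\label{sec:syntax}

We use LTL with the Boolean connectives and $X,U,F,G$, interpreted on infinite sequences of valuations. A \emph{lasso} with $T+N$ states is a sequence that has period $N$ from time $T$ on.

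Fix a finite set $B$ of \emph{blocks} and an integer $d\ge1$. Block $b$ consists of the atoms $p_{b,1},\dots,p_{b,n}$. A \emph{cell} is a pair $(b,t)$ of a block and a time $t\ge0$.

Fix \emph{placeholders} $P_1,\dots,P_r$. Each $P_j$ has a non-empty \emph{scope} $S_j\subseteq B\times\{0,\dots,d\}$ and a \emph{density} $\gamma_j>0$. A random literal for $P_j$ is $X^op_{b,i}$ or $X^o\neg p_{b,i}$, where $(b,o)\in S_j$, the index $i$ and the sign are uniform and independent. A random clause is a disjunction of $k$ independent random literals. The formula $\Phi_j$ is a conjunction of independent random clauses, whose number is Poisson with mean
\[
m_j=\gamma_j\,n\,2^k\ln2 .
\]
The formulas $\Phi_1,\dots,\Phi_r$ are independent.

A \emph{skeleton} is an LTL formula $\theta$ over the placeholders and any further \emph{control atoms}, which lie outside the blocks. The \emph{instance} $\theta[\Phi]$ is obtained by substituting $\Phi_j$ for $P_j$ throughout.

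A sequence of valuations of the block and control atoms has a \emph{trace}. This keeps the control atoms and makes $P_j$ true at exactly the times when $\Phi_j$ holds. The sequence satisfies $\theta[\Phi]$ if and only if its trace satisfies $\theta$.

Everything except $k$ and $n$ is fixed. ``With high probability'' (whp) means with probability tending to $1$ as $n\to\infty$. We write $o_k(1)$ for a quantity that tends to $0$ as $k\to\infty$, uniformly in $n$ and in any assignments under discussion. The binary entropy function is $H$.

\section{General Idea of the Load Test}
\label{sec:idea}

A cell can be filled in $2^n$ ways. A given filling of the cells in its scope satisfies $\Phi_j$ with probability $\exp(-m_j2^{-k})=2^{-\gamma_jn}$. So we give each cell capacity $1$ and charge $\gamma_j$ for each use of $\Phi_j$.

Let $a$ be a sequence of valuations of the placeholders and control atoms. A \emph{demand} of $a$ is a pair $(j,t)$ such that $P_j$ is true at time $t$. Its cells are the $(b,t+o)$ with $(b,o)\in S_j$. For a finite set $D$ of demands, let $\gamma(D)$ be the sum of their densities and $\cells(D)$ the union of their cells. Define
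\[
\load(a)=\sup_{D\neq\emptyset}\frac{\gamma(D)}{|\cells(D)|},
\qquad
\load(\theta)=\inf\{\load(a): a\models\theta\}.
\]
If $a$ has no demands its load is $0$. If $\theta$ has no model its load is $\infty$.

\begin{theorem}[zero--one law]
\label{thm:main}
Fix the scopes, the densities and a skeleton $\theta$ with $\load(\theta)\ne1$. There are constants $k_0$ and $N_0$, depending only on these data, such that the following holds for every $k\ge k_0$.
\begin{enumerate}
\item If $\load(\theta)<1$, then whp $\theta[\Phi]$ has a lasso model with at most $N_0$ states, in which every block atom is true infinitely often and false infinitely often.
\item If $\load(\theta)>1$, then whp $\theta[\Phi]$ is unsatisfiable.
\end{enumerate}
\end{theorem}

Multiplying all densities by a common factor multiplies the load by that factor. So if $0<\load(\theta)<\infty$, the critical factor tends to $1/\load(\theta)$ as $k\to\infty$.

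Call $GFl$ and $G(l\to Fl')$ \emph{literal eventualities}, where $l$ and $l'$ are block atoms or their negations. The model in part~1 satisfies all of them. Hence the law is unchanged if we add any conjunction of literal eventualities, even one chosen after seeing $\Phi$.

\section{Comments and Motivation}\label{sec:comments}

Suppose there is one block $b$ and every scope is $\{(b,0),(b,1)\}$. We then call the $\Phi_j$ \emph{step constraints}. Let $c_t$ be the total density demanded at time $t$. Splitting a set of demands into runs of consecutive times shows that
\[
\load(a)=\sup_{s\le t}\frac{c_s+\dots+c_t}{t-s+2}.
\]
Here are some examples with step constraints.
\begin{center}
\begin{tabular}{|l|l|}
\hline
skeleton & load\\
\hline
$GP$ & $\gamma_P$\\
$P\wedge XP\wedge\dots\wedge X^{L-1}P$ & $\gamma_PL/(L+1)$\\
$G(P\vee XP)$ & $\gamma_P/2$\\
$G(P\vee Q)\wedge GFP$, where $\gamma_Q\le\gamma_P$ & $\max(\gamma_Q,\gamma_P/2)$\\
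\hline
\end{tabular}
\end{center}

In the last example take $\gamma_Q<1<\gamma_P<2$. The constraint for $P$ has no infinite run of its own. It can still be used infinitely often, provided that enough $Q$-steps are taken in between. A loop of length $N$ that uses $P$ has load at least $\gamma_Q+(\gamma_P-\gamma_Q)/N$, so longer loops are needed as $\gamma_Q$ approaches $1$.

Simply counting long runs cannot prove the theorem, even for $GP$. Freeze half of the atoms and let the others vary freely. The probability that every clause contains a true frozen literal does not depend on the length of the run, while the number of such runs grows with that length. So the expected number of long runs is large at every density. We must work with bounded windows of time and then put the windows together.

Define $\load_R(a)$ in the same way as $\load(a)$, but using only sets of demands $(j,t)$ whose times $t$ lie within $R$ consecutive times. For any $\lambda$ there is a formula $W_{R,\lambda}$, built from placeholders, Boolean connectives and $X$, such that
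\[
a\models GW_{R,\lambda}\quad\text{iff}\quad\load_R(a)\le\lambda .
\]
It lists the permitted windows of length $R$.

\begin{lemma}[windows]
\label{lem:window}
If $R\ge d$ then $\load_R(a)\le\load(a)\le(1+d/R)\load_R(a)$. If $\load(\theta)<\lambda$ then $\theta$ has a lasso model of load less than $\lambda$.
\end{lemma}

\begin{proof}
The first inequality is immediate. For the second, cut time into intervals of length $R$ with a uniformly random phase. This splits a set $D$ of demands into parts $D_i$, and
\[
\gamma(D)\le\load_R(a)\sum_i|\cells(D_i)|.
\]
A cell at time $s$ belongs only to demands with times in $[s-d,s]$. So it is counted at most twice, and twice with probability at most $d/R$. Now take expectations.

For the last claim, choose a model of load $\lambda_0<\lambda$, and $R\ge d$ with $(1+d/R)\lambda_0<\lambda$. Then $\theta\wedge GW_{R,\lambda_0}$ is satisfiable, and any lasso model of it will do.
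\end{proof}

This also tells us how to compute the load when the densities are rational. The function $\load_R$ takes finitely many values. Run the tableau on $\theta\wedge GW_{R,\lambda}$ for each such value $\lambda$. The least successful value is within a factor $1+d/R$ of $\load(\theta)$, and if none succeeds then the load is $\infty$.

\section{Proof of Soundness: Low Load Gives a Model}
\label{sec:sound}

We first show that any sparse enough finite pattern of constraints can be realised. We then fold a lasso of low load into such a pattern.

A \emph{pattern} has a finite set $V$ of vertices, each belonging to a block. A \emph{$j$-tuple} is a map $e:S_j\to V$ that sends each $(b,o)$ to a vertex of block $b$. For each $j$ the pattern specifies a set $E_j$ of $j$-tuples, which are its \emph{edges} of density $\gamma_j$. For a set $D$ of edges, $\gamma(D)$ is their total density and $V(D)$ is the set of vertices they use.

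An \emph{assignment} $x$ gives each vertex $v$ a vector $x_v\in\{\pm1\}^n$, where $+1$ means true. We evaluate $\Phi_j$ at a $j$-tuple $e$ by reading $X^op_{b,i}$ as $x_{e(b,o)}(i)$.

We will use two formulas repeatedly. Given assignments $x,x'$ and $j$-tuples $e,e'$, let $\agr$ be the average over $c\in S_j$ of the fraction of places where $x_{e(c)}$ and $x'_{e'(c)}$ agree. Signs are uniform, so a random clause $C$ satisfies
\begin{equation}
\label{eq:pair}
\begin{aligned}
\Pr(C\text{ is false at }x,e)&=2^{-k},\\
\Pr(C\text{ is false at both }x,e\text{ and }x',e')&=2^{-k}\agr^k .
\end{aligned}
\end{equation}
The number of clauses is Poisson, so for any function $f$ on clauses
\begin{equation}
\label{eq:poisson}
\Ex\prod_{C\in\Phi_j}f(C)=\exp\big(m_j(\Ex_Cf(C)-1)\big).
\end{equation}

\begin{lemma}[realisation]
\label{lem:real}
Fix a pattern with $N\ge2$ marked vertices in each block, and put $\eta=-|B|\log_2(1-2^{1-N})$. Suppose that $\gamma(D)+\eta<|V(D)|$ for every non-empty set $D$ of edges. Then for all large enough $k$, whp there is an assignment such that
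\begin{enumerate}
\item for every $j$ and every $j$-tuple $e$, $\Phi_j$ is true at $e$ if and only if $e\in E_j$;
\item no atom has the same value at all marked vertices of its block.
\end{enumerate}
\end{lemma}

\begin{proof}
We apply the second moment method to a weighted count of assignments.

\medskip\noindent\emph{Step 1: random assignments.}
Let $V_b$ be the set of vertices of block $b$. Let $\Omega_b\subseteq\{\pm1\}^{V_b}$ consist of the vectors that are not constant on the marked vertices. It is closed under negation. Choose $x$ by making the \emph{columns} $(x_v(i))_{v\in V_b}$ independent and uniform in $\Omega_b$. Then condition~2 always holds, and each assignment is at most $2^{\eta n}$ times as likely as under the uniform distribution.

Call $x$ \emph{spread} if the vectors of any two distinct vertices of the same block agree in at most $2n/3$ places. Two distinct entries of a random column agree with probability at most $1/2$, so $x$ is spread whp.

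\medskip\noindent\emph{Step 2: balanced weights.}
Fix $j$. Under $x$, a literal has a \emph{type} $(c,y)$. Here $c=(b,o)\in S_j$ is its position in the scope, and $y\in\Omega_b$ is the column of its atom multiplied by its sign. The literal is false at $e$ exactly when $y(e(c))=-1$. We define the weight of a clause as a function of its $k$ types.

Fix the positions $c_1,\dots,c_k$, and let $y_1,\dots,y_k$ be independent and uniform. Let $v_e$ be the indicator that all $k$ literals are false at $e$. Let $v$ be the indicator that this happens for some $e\in E_j$. Given any two of the $y_i$, the conditional mean of $v$ is at most $|E_j|2^{2-k}$.

Let $\Pi$ be the orthogonal projection onto sums of functions of at most two of the $y_i$. Explicitly,
\[
\Pi f=\sum_{|I|\le2}\ \sum_{I'\subseteq I}(-1)^{|I\setminus I'|}\,\Ex[f\mid y_i:i\in I'] .
\]
There are at most $4k^2$ terms, so $\|\Pi(vf)\|_\infty\le16|E_j|k^22^{-k}\|f\|_\infty$. For large $k$ the map $h\mapsto\Pi(v(1+h))$ is therefore a contraction. Its fixed point $h$ lies in the range of $\Pi$, and $\|h\|_\infty\le\beta$ for some $\beta=O(k^22^{-k})$ that does not depend on $j$ or on the positions. Put
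\[
w_j=(1-v)(1+h),\qquad u_j=w_j-1=h-v(1+h).
\]
Then $w_j\ge0$, and $w_j=0$ if the clause is false at some edge. Also
\begin{equation}
\label{eq:ubound}
|u_j|\le\beta+\sum_{e\in E_j}v_e .
\end{equation}
Finally $\Pi u_j=h-h=0$, so
\begin{equation}
\label{eq:balance}
\Ex[u_j\mid\text{all the positions and any two of the }y_i]=0 .
\end{equation}

\medskip\noindent\emph{Step 3: the weighted count.}
Define
\[
L(x)=\prod_j\Big(e^{-m_j\Ex_Cu_j(C,x)}\prod_{C\in\Phi_j}w_j(C,x)\Big),
\qquad
Z=\Ex_x\big[\mathbf 1(x\text{ spread})L(x)\big].
\]
If $L(x)>0$ then each $\Phi_j$ is true at every edge in $E_j$. By (\ref{eq:poisson}), $\Ex_\Phi L(x)=1$, and so $\Ex Z\to1$. By (\ref{eq:poisson}) again,
\begin{equation}
\label{eq:second}
\Ex Z^2=\Ex_{x,x'}\Big[\mathbf 1(x,x'\text{ spread})\exp\Big(\sum_jm_j\Psi_j\Big)\Big],
\end{equation}
where $x,x'$ are independent and $\Psi_j=\Ex_C[u_j(C,x)u_j(C,x')]$.

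\medskip\noindent\emph{Step 4: the second moment is at most $1+o(1)$.}
For each block $b$, consider the $\ell_1$ distance between the empirical distribution of its $n$ pairs of columns and the uniform distribution on $\Omega_b^2$. Let $\Delta$ be the largest of these distances. Applying Hoeffding's inequality to each subset of each $\Omega_b^2$ gives
\begin{equation}
\label{eq:tail}
\Pr(\Delta\ge z)\le Ke^{-nz^2/2},
\end{equation}
where $K$ depends only on the pattern.

Choose $0<\delta<1/6$ such that $\gamma(D)+\eta<(1-H(\delta))|V(D)|$ for all non-empty $D$. Say that $e\in E_j$ is \emph{copied} by $e'\in E_j$ if $x_{e(c)}$ and $x'_{e'(c)}$ differ in at most $\delta n$ places for every $c\in S_j$. Since $x'$ is spread, at most one $e'$ copies $e$. For any other pair of edges, $\agr\le1-\delta/|S_j|$. So if $D$ is the set of copied edges, (\ref{eq:pair}) and (\ref{eq:ubound}) give
\begin{equation}
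\label{eq:global}
\exp\Big(\sum_jm_j\Psi_j\Big)\le2^{(\gamma(D)+o_k(1))n}.
\end{equation}
We bound the contributions to (\ref{eq:second}) from three cases, which together cover all pairs $x,x'$.

\emph{Case (a): $D\ne\emptyset$.} For each $v\in V(D)$, the vector $x_v$ is within distance $\delta n$ of some $x'_{v'}$. For a given $D$, this has probability
\[
O\big(2^{(\eta-(1-H(\delta))|V(D)|)n}\big).
\]
By (\ref{eq:global}) and the choice of $\delta$, the contribution tends to $0$ when $k$ is large.

\emph{Case (b): $D=\emptyset$ and $\Delta>1/6$.} By (\ref{eq:tail}) and (\ref{eq:global}), the contribution is at most $Ke^{-n/72}2^{o_k(1)n}$. This also tends to $0$ when $k$ is large.

\emph{Case (c): $\Delta\le1/6$.} Let $\rho_1$ be the distribution of $(c,y,y')$, where $(c,y)$ and $(c,y')$ are the types of one random literal under $x$ and $x'$. Let $\rho_0$ be the distribution in which $c$ is uniform and, given $c$, the vectors $y,y'$ are independent and uniform. Then $\|\rho_1-\rho_0\|_1\le\Delta$. For $0\le s\le1$ put $\rho_s=\rho_0+s(\rho_1-\rho_0)$ and
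\[
\psi(s)=\int u_j\,u'_j\;d\rho_s^{\otimes k},
\]
where $u_j$ is evaluated at the $y_i$ and $u'_j$ at the $y'_i$. Thus $\Psi_j=\psi(1)$.

Each term of $\psi(0)$, $\psi'(0)$ and $\psi''(0)$ integrates all but at most two coordinates against $\rho_0$. After conditioning on the positions, this integral factors into two conditional means, which vanish by (\ref{eq:balance}). Hence $\psi(0)=\psi'(0)=\psi''(0)=0$.

Under $\rho_s$, a literal is false at $x,e$ with probability $1/2$, and likewise at $x',e'$. It is false at both with probability at most $1/4+\Delta/2\le1/3$. The third derivative of $\psi$ has at most $k^3$ terms. Each integrates three coordinates against $\rho_1-\rho_0$ and the others against $\rho_s$. So (\ref{eq:ubound}) gives
\[
|\psi'''(s)|\le k^3\Delta^3\big(|E_j|^23^{3-k}+2\beta|E_j|2^{3-k}+\beta^2\big)
=o_k(1)\,2^{-k}\Delta^3 .
\]
By Taylor's theorem, $\sum_jm_j\Psi_j\le n\Delta^3/2$ for large $k$.

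The contribution is therefore at most the mean of $Y=\mathbf 1(\Delta\le1/6)e^{n\Delta^3/2}$. By (\ref{eq:tail}), $Y\to1$ in probability, and $\Ex Y^2\le\Ex e^{n\Delta^2/6}$ is bounded. Hence $\Ex Y\to1$.

Altogether $\Ex Z^2\le1+o(1)$, and so $Z\to1$ in probability.

\medskip\noindent\emph{Step 5: the other tuples.}
Let $f$ be a $j$-tuple outside $E_j$, and let $x$ be spread. Under $x$, the agreement of $f$ with each $e\in E_j$ is at most $1-1/(3|S_j|)$. So for large $k$,
\[
\Ex_C[w_jv_f]\ge(1-\beta)\,\Ex_C\Big[v_f-\sum_{e\in E_j}v_ev_f\Big]\ge2^{-k-1}.
\]
By (\ref{eq:poisson}),
\[
\Ex_\Phi\big[L(x)\mathbf 1(\Phi_j\text{ true at }f)\big]=e^{-m_j\Ex_C[w_jv_f]}\le2^{-\gamma_jn/2}.
\]
There are boundedly many pairs $(j,f)$. By Markov's inequality, the part of $Z$ that comes from assignments making some such tuple true tends to $0$ in probability. Since $Z\to1$, whp some other assignment has $L(x)>0$. It satisfies both conditions.
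\end{proof}

To use this lemma we must turn a lasso into a pattern. Some care is needed where the prefix joins the loop. The cells there are charged by demands from the prefix and also by demands from the end of the loop, and they may not be able to pay for both. The remedy is to choose, cell by cell, where the two are merged.

\begin{lemma}[closing the loop]
\label{lem:loop}
Let $a$ be a lasso over the placeholders and control atoms, with $\load(a)<1$. There is $N_0$ such that, for all large enough $k$, whp $a$ is the trace of a lasso with at most $N_0$ states in which every block atom changes value infinitely often.
\end{lemma}

\begin{proof}
Let $a$ have period $\pi$ from time $t_0$. Put $\lambda=\load(a)$ and choose $\lambda<\lambda'<1$. Let
\[
q=\Big\lceil\frac{\lambda d|B|}{\lambda'-\lambda}\Big\rceil,\qquad T=t_0+(q+2)d .
\]
Among all sets $U$ of cells with times less than $T$, choose one that maximises
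\[
g(U)=\lambda'|U|-\gamma(\text{the demands of $a$ that have a cell in }U).
\]
The cells of $U$ will be kept apart from the loop. We establish two properties of $U$.

First, let $D$ be a set of demands that all meet $U$, and put $A=\cells(D)\cap U$. No demand in $D$ meets $U\setminus A$. So $g(U\setminus A)\le g(U)$ gives
\begin{equation}
\label{eq:prefix}
\gamma(D)\le\lambda'|\cells(D)\cap U| .
\end{equation}

Second, $U$ contains every cell with time less than $t_0+d$. To see this, let $M$ be the set of cells outside $U$ with times less than $T$. For $M'\subseteq M$, the inequality $g(U\cup M')\le g(U)$ says that
\begin{equation}
\label{eq:add}
\lambda'|M'|\le\gamma(\text{the demands that meet $M'$ but not $U$}).
\end{equation}
For $M'=M$, all cells of these demands lie in $M\cup(B\times[T,T+d))$. Hence $\lambda'|M|\le\lambda(|M|+d|B|)$, and so $|M|\le q$.

It follows that one of the last $q+1$ disjoint intervals of length $d$ before $T$, say $[s,s+d)$, contains no cell of $M$. Here $s\ge t_0+d$. Let $M'$ consist of the cells of $M$ with times less than $s$. A demand that meets $M'$ but not $U$ has all its cells in $M'$. So (\ref{eq:add}) gives $\lambda'|M'|\le\lambda|M'|$. Thus $M'$ is empty, which proves the second property.

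Now choose a multiple $N\ge\max(2,d)$ of $\pi$, so large that the number $\eta$ of Lemma~\ref{lem:real} is less than $1-\lambda'$. The vertex set of our pattern is the disjoint union of $U$ and $B\times\mathbb Z_N$, and the vertices of $B\times\mathbb Z_N$ are marked. Map each cell of $U$ to itself, and every other cell $(b,t)$ to $(b,t\bmod N)$. This sends each pair $(j,t)$ to a $j$-tuple. The edges are the images of the demands of $a$.

A pair that is not a demand is not sent to an edge. Indeed, suppose that $(j,t)$ and $(j,t')$ have the same image. If that image meets $U$ then $t=t'$. Otherwise $t,t'\ge t_0$ by the second property, and $t\equiv t'\pmod N$. In both cases $P_j$ has the same value at $t$ and $t'$.

It remains to check that the pattern is sparse. Split a non-empty set $D$ of edges into the set $D_1$ of those that meet $U$ and the set $D_2$ of the others. The demands with times in $[T,T+\ell N)$ and images in $D_2$ have total density $\ell\gamma(D_2)$. They use at most $(\ell+1)|V(D_2)|$ cells. Letting $\ell\to\infty$ gives $\gamma(D_2)\le\lambda|V(D_2)|$. Together with (\ref{eq:prefix}), this yields
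\[
\gamma(D)\le\lambda'|V(D_1)\cap U|+\lambda|V(D_2)|\le\lambda'|V(D)|<|V(D)|-\eta .
\]

Apply Lemma~\ref{lem:real}. Fill each cell with the vector assigned to its image, and copy the control atoms from $a$. The result is a lasso with $T+N$ states and trace $a$. No block atom is constant on its loop.
\end{proof}

Part 1 of Theorem~\ref{thm:main} follows from Lemmas~\ref{lem:window} and~\ref{lem:loop}.

\section{Proof of Completeness: Models Have Low Load}
\label{sec:complete}

We must show that no sequence of states can beat the load test. A sequence might try to do so by returning to states it has seen before, or to nearby states, since a constraint that has been satisfied once is satisfied again at no cost. The first lemma shows that this gains nothing, because the repeated states also bring no new capacity.

\begin{lemma}[repetition does not help]
\label{lem:fold}
Let $D$ be a finite set of demands with $\gamma(D)>\lambda|\cells(D)|$. Partition its cells into classes, each within one block. Form the pattern whose vertices are the classes and whose edges are the images of the demands, counting equal $j$-tuples once. Then some set $D'$ of edges has $\gamma(D')>\lambda|V(D')|$.
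\end{lemma}

\begin{proof}
Suppose not. By the max-flow min-cut theorem, the density of each edge can be divided among its vertices so that no vertex receives more than $\lambda$. So there are numbers $f(j,e,c)\ge0$, for $e\in E_j$ and $c\in S_j$, with
\[
\sum_{c\in S_j}f(j,e,c)=\gamma_j
\qquad\text{and}\qquad
\sum_{j,e,c\,:\,e(c)=v}f(j,e,c)\le\lambda\quad\text{for each vertex }v.
\]
Let a demand $(j,t)$ with image $e$ charge $f(j,e,(b,o))$ to the cell $(b,t+o)$. A cell and a position $c$ determine $t$. So each term $f(j,e,c)$ is charged to a given cell at most once, and only if $e(c)$ is the class of that cell. Every cell is therefore charged at most $\lambda$. This gives $\gamma(D)\le\lambda|\cells(D)|$, a contradiction.
\end{proof}

\begin{lemma}[overloaded windows]
\label{lem:over}
Fix $R$ and $\varepsilon>0$. For all large enough $k$, whp every trace $a$ has $\load_R(a)\le1+\varepsilon$.
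\end{lemma}

\begin{proof}
A suffix of a trace is a trace, so it is enough to consider demands with times less than $R$. They use at most $M=|B|(R+d)$ cells. Choose $\delta>0$ with $M\delta\le1/2$ and $M\cdot H(M\delta)\le\varepsilon/4$.

Suppose some filling of these cells satisfies a set $D$ of demands with $\gamma(D)>(1+\varepsilon)|\cells(D)|$. Join two cells of $D$ in the same block if their vectors differ in at most $\delta n$ places, and take the connected components as classes. Then:
\begin{itemize}
\item[(i)] vectors in the same class differ in at most $M\delta n$ places;
\item[(ii)] vectors in different classes of a block differ in more than $\delta n$ places.
\end{itemize}
Lemma~\ref{lem:fold} gives a set $D'$ of edges with $\gamma(D')>(1+\varepsilon)|V(D')|$. Choose one demand to represent each edge of $D'$.

There are boundedly many possibilities for the partition, for $D'$ and for the representatives. Fix one, and consider the fillings of the cells of the representatives that obey (i) and (ii). By (i) there are at most
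\[
2^{(|V(D')|+\varepsilon/4)n}
\]
of them. By (ii), two representatives for the same $P_j$ have agreement at most $1-\delta/|S_j|$. Suppose $P_j$ has $\ell_j$ representatives. By (\ref{eq:pair}) and the Bonferroni inequality, a random clause is false at one or more of them with probability at least $(1-o_k(1))\ell_j2^{-k}$. So a given filling satisfies all the representatives with probability at most
\[
2^{-(1-o_k(1))\gamma(D')n}.
\]
Since $|V(D')|\ge1$, the product of these two bounds is at most $2^{-\varepsilon n/2}$ for large $k$. A union bound finishes the proof.
\end{proof}

Now suppose $\load(\theta)>1$. Choose $\varepsilon>0$ and $R\ge d$ with
\begin{equation}
\label{eq:choice}
(1+\varepsilon)(1+d/R)<\load(\theta).
\end{equation}
By Lemmas~\ref{lem:over} and~\ref{lem:window}, for large $k$, whp every trace has load less than $\load(\theta)$. So no trace satisfies $\theta$. This proves part~2 of Theorem~\ref{thm:main}.

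\section{Complexity and the Tableau}
\label{sec:complexity}

The proof suggests a procedure that separates the temporal reasoning from the propositional reasoning. It does not need to know the densities. In round $R=1,2,\dots$ it does the following.
\begin{enumerate}
\item Ask a SAT solver whether the instance has a lasso model with at most $R$ states, as in \cite{BCCZ99}. If so, answer ``satisfiable''.
\item For each of the $2^{rR}$ windows of length $R$ over the placeholders, ask the SAT solver whether it begins some trace. Let $W$ list the windows that do.
\item Run the tableau on $\theta\wedge GW$. If every branch is crossed, answer ``unsatisfiable''.
\end{enumerate}
Every trace satisfies $GW$, so any answer given is correct, on every instance.

\begin{corollary}
\label{cor:procedure}
Fix the scopes, the densities and a skeleton with load different from $1$. For all large enough $k$, whp the procedure stops within a number of rounds that is independent of $n$ and $k$. It then uses a bounded number of SAT queries, of size polynomial in the instance, and tableaux of bounded size.
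\end{corollary}

\begin{proof}
If the load is below $1$, whp the procedure stops by round $N_0$. Otherwise take $R$ and $\varepsilon$ as in (\ref{eq:choice}). By Lemma~\ref{lem:over}, whp every model $a$ of $GW$ has $\load_R(a)\le1+\varepsilon$. By Lemma~\ref{lem:window}, none of them satisfies $\theta$.
\end{proof}

For a single transition relation we can also describe Reynolds' tableau when it is run on the instance itself.

\begin{corollary}
\label{cor:depth}
Let $\Phi$ be a step constraint of density $\gamma>1$, where $1/(\gamma-1)$ is not an integer, and put $L=\lfloor1/(\gamma-1)\rfloor$. For all large enough $k$, the following holds whp. Let $\phi$ be the conjunction of $G\Phi$ with any literal eventualities. In every finished tableau for $\phi$, the greatest number of poised labels on a branch is $L$ or $L+1$, and the LOOP and PRUNE rules never apply.
\end{corollary}

\begin{proof}
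Apply Theorem~\ref{thm:main} to the second skeleton in the table of Section~\ref{sec:comments}. Whp there are states $x^0,\dots,x^L$ in which each consecutive pair satisfies $\Phi$, but there is no such run of $L+1$ steps.

Let $\Gamma_0,\dots,\Gamma_s$ be the poised labels on a branch. Each contains a literal of every clause, and the $X$-literals of $\Gamma_t$ reappear without their $X$ in $\Gamma_{t+1}$. Extend the present-time literals of each $\Gamma_t$ to a state. This gives a run of $s$ steps, so $s\le L$.

If $\Gamma_u\supseteq\Gamma_v$ for some $u<v$, we could use the same state at times $u$ and $v$ and obtain an infinite run. So neither LOOP nor a PRUNE rule can apply.

Finally, follow the branch that chooses literals true along $x^0,\dots,x^L$ and postpones every eventuality. It meets no contradiction at times $0,\dots,L-1$, so it has at least $L$ poised labels.
\end{proof}

Only $O(|\phi|)$ static rules are used between transitions. So on these instances the whole tree has size $2^{O(|\phi|)}$, where the constant depends on $\gamma$, without any sharing between branches.

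\section{Comparison with the Propositional Threshold}
\label{sec:compare}

Let $\Phi$ be a step constraint. Erasing every $X$ turns it into an ordinary random $k$-CNF, whose solutions are the one-state models of $G\Phi$. By \cite{AP04}, these exist whp up to density $\gamma=1-O(k2^{-k})$. How much more can be gained by letting the state change? For this skeleton we can bound the gain exponentially in $k$.

\begin{theorem}
\label{thm:fine}
There is an absolute constant $c$ such that the following holds for all large enough $k$. If $\Phi$ is a step constraint of density $\gamma\ge1+c\cdot0.95^k$, then whp it has no run of $\lceil0.95^{-k}\rceil$ steps. In particular, whp $G\Phi$ is unsatisfiable.
\end{theorem}

\begin{proof}
Put $\xi=0.95^k$ and $R=\lceil1/\xi\rceil$, so that $R\cdot0.9^k\le2\xi$. Consider states $x^0,\dots,x^R$ and their steps $e_t=(x^t,x^{t+1})$. Measure the distance between two steps by the fraction of their $2n$ entries that differ, and call them \emph{close} if it is at most $0.1$. By (\ref{eq:pair}) and the Bonferroni inequality, $\ell$ given steps with pairwise distances $\delta_{st}$ all satisfy $\Phi$ with probability at most
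\[
2^{-\gamma n\left(\ell-\sum_{s<t}(1-\delta_{st})^k\right)} .
\]

First consider runs in which no two steps are close. Their expected number is at most $2^{n(R+1-\gamma R(1-\xi))}$. The exponent is negative if $c$ is large enough.

In any other run, choose the least $t$ such that $e_t$ is close to an earlier step, and let $e_s$ be the last such step. Among $e_s,\dots,e_t$, only the first and last are close. Let $\delta\le0.1$ be their distance, and put $\ell=t-s$, so that $1\le\ell<R$.

To describe $x^s,\dots,x^{t+1}$, give the first $\ell$ states, then the places where $x^t$ differs from $x^s$ and where $x^{t+1}$ differs from $x^{s+1}$. For a given $\delta$ there are at most $2^{n(\ell+2H(\delta))}$ possibilities. Since $\gamma\ge1$, the expected number that satisfy $\Phi$ at all $\ell+1$ steps is at most
\[
2^{n(\ell-\gamma\ell(1-\xi)+f(\delta))},
\qquad\text{where } f(\delta)=2H(\delta)-1+(1-\delta)^k .
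\]

We claim that $f(\delta)\le\xi$ on $[0,0.1]$ for large $k$.
\begin{itemize}
\item If $\delta\ge3/k$, then $f(\delta)\le2H(0.1)-1+e^{-3}<0$.
\item If $1/k\le\delta\le3/k$, then $f(\delta)\le o_k(1)-1+e^{-1}<0$.
\item If $0<\delta\le1/k$, then $f(\delta)\le\delta\,(2\log_2(e/\delta)-k/2)$. This is non-positive for $\delta\ge e2^{-k/4}$, and is at most $O(k2^{-k/4})$ for smaller $\delta$. Also $f(0)=0$.
\end{itemize}
So for large enough $c$ the exponent is again negative, uniformly in $\ell$ and $\delta$. There are fewer than $R$ values of $\ell$ and $O(n)$ values of $\delta$, and a union bound completes the proof.
\end{proof}

\section{Conclusion}

For any fixed LTL skeleton whose load is not $1$, and for wide enough random clauses, the load decides satisfiability with high probability. A bounded number of time steps then suffices for either answer, and the temporal reasoning can be done by a tableau whose size does not depend on the number of random atoms.

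The proof of Theorem~\ref{thm:main} uses only one property of the skeleton: that $\theta\wedge GW$ has a lasso model whenever it has a model. So the law also holds with past operators, or with any $\omega$-regular condition on traces.

For benchmarking, the results say that increasing $n$ in such a family tests propositional reasoning but does not force a longer time horizon. To test the handling of long branches with these formulas, one should enlarge the skeleton or move the load towards $1$.

Several questions remain open. We have not shown that the threshold for $G\Phi$ is \emph{equal} to the propositional threshold for any fixed $k$; Theorem~\ref{thm:fine} shows only that they are close for large $k$. We do not know whether horizons stay bounded at all non-critical densities for small $k$, or how long models must be when the load is exactly $1$. It would also be interesting to find a similar law for realisability.

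\end{document}
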